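\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ov}{\operatorname{ov}}

\begin{document}
\title{Matching Collections of Graphs with Community Structure: An Equivocation Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the joint matching of any fixed number $m$ of correlated random graphs on $n$ vertices is studied. The $m$ edge values of a vertex pair lie in an alphabet of polynomial size and have an arbitrary joint distribution, which may depend on $n$ and on the communities of the two vertices. No condition on density or correlation is imposed. The conditional entropy of the hidden alignment is determined up to $o(n\log n)$. It is the expected value of an optimization problem in which every vertex selects a partition of the $m$ graphs. The formula yields sharp conditions for matching almost all vertices and for matching a positive fraction of them. In both cases achievability uses no side-information, while the converse allows any side-information of entropy $o(n\log n)$. Hence community memberships move neither threshold. For information stable distributions, the first condition is reduced to finitely many single-letter inequalities, one for each assignment of partitions to the communities.
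\end{abstract}

\section{Introduction}
The same population is often recorded in several networks under unrelated identifiers. Examples include the users of different social platforms and the proteins of related species. In graph matching, an agent observes these networks and uses the dependence among their edges to decide which nodes represent the same individual.

The fundamental limits are best understood for two graphs. Sharp thresholds are known for Gaussian weights \cite{Gan,WXY} and for Erd\H{o}s-R\'enyi graphs \cite{CKMP,WXY,DD}, and Du \cite{Du} expressed the optimal matched fraction in sparse Erd\H{o}s-R\'enyi graphs through a densest subgraph problem. Shirani, Garg and Erkip \cite{SGE18} considered general finite edge alphabets together with community structure. They found that the guarantee for their typicality scheme is the same whether or not community memberships are known. Their sufficient and necessary conditions do not coincide, so this does not settle whether memberships help an optimal scheme. In \cite{SGE21} they extended the approach to collections of graphs and listed tight conditions as an open problem. For three or more graphs, exact matching thresholds are known at logarithmic degree \cite{AH24,RZ}. Vassaux and Massouli\'e \cite{VM} found the threshold for equally correlated Gaussian graphs, and pointed out that the cycle decompositions used for two graphs are no longer available. Ameen and Hajek \cite{AH26} obtained converses by revealing all but one of the correspondences; these are not tight in general. For several databases, whose rows are independent, Wang and Hu \cite{WH} showed that the threshold is given by the shared information of \cite{Chan}.

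In this work, we determine the limits for any fixed number of graphs and communities and for arbitrary edge distributions. The results cover dense and sparse graphs, mixtures of the two, and collections in which any $m-1$ graphs are independent. The central result is a formula for the equivocation of the alignment (Theorem \ref{th:eq}). It leads to matching achievability and converse results, which show that memberships do not move the thresholds of an optimal scheme. The main difficulty is the case $m\geq3$, where each vertex may be matched within some groups of graphs and not across them. We do not enumerate incorrect alignments. Instead, we reveal the largest part of the alignment that the graphs nearly determine, and prove that the edge values then split into nearly independent pieces.

Section \ref{sec:prelim} sets up the problem, and Section \ref{sec:eq} states the equivocation formula. Achievability is treated in Section \ref{sec:ach} and converses in Section \ref{sec:conv}. Section \ref{sec:concl} closes with the questions that remain. All proofs are in the Appendix.

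\section{Preliminaries}\label{sec:prelim}
We first define the model and the matching criteria, and then the optimization problem that appears in the results. Logarithms are natural.

\subsection{Problem Formulation}
\begin{Definition}[\bf Correlated Collection of Graphs]
Let $\tau:[n]\to[c]$ be a uniformly random assignment of the vertices to communities of sizes $n_1,\dots,n_c$. For $a,b\in[c]$, let $P_{ab}=P_{ba}$ be a distribution on $\mathcal X^m$. Given $\tau$, the vertex pairs $e=\{u,v\}$ carry independent vectors $X_e=(X_e^1,\dots,X_e^m)\sim P_{\tau(u)\tau(v)}$. Let $\sigma=(\sigma_1,\dots,\sigma_m)$ be independent uniform permutations of $[n]$, independent of $(\tau,X)$. In the graph $G^j$, the edge between $\sigma_j(u)$ and $\sigma_j(v)$ has value $X^j_{uv}$. The observation is $G=(G^1,\dots,G^m)$.
\end{Definition}

\begin{Remark}
Throughout, $m\ge2$ and $c\ge1$ are fixed, $n_a=\Theta(n)$, and $|\mathcal X|\leq n^{O(1)}$. The distributions $P_{ab}$ depend on $n$ in an arbitrary way. They and the community sizes are known to the agent.
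\end{Remark}

\begin{Definition}[\bf Alignment]
A node is a pair $(j,i)\in[m]\times[n]$, standing for label $i$ of graph $j$. An alignment is a partition of the nodes into $n$ cells, each containing one node of every graph. The true alignment $\pi$ has the cells $\{(j,\sigma_j(v)):j\in[m]\}$, $v\in[n]$. The overlap of an alignment $\hat\pi$ is $\ov(\hat\pi)=mn-|\hat\pi\wedge\pi|$, where $\wedge$ denotes the common refinement and $|\cdot|$ the number of blocks.
\end{Definition}

For $m=2$ the overlap is the number of correctly matched vertices.

\begin{Definition}[\bf Matching Algorithm]
A matching algorithm outputs an alignment $\hat\pi$, possibly using private randomness. There are two scenarios:
\begin{itemize}
\item \textbf{With Side-information:} the input is $(G,U)$, where $U$ is jointly distributed with the model in any way and $H(U)=o(n\log n)$.
\item \textbf{Without Side-information:} the input is $G$.
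\end{itemize}
The algorithm is successful if $\E\ov(\hat\pi)=(m-1)n-o(n)$, and partially successful if $\E\ov(\hat\pi)=\Omega(n)$.
\end{Definition}

\begin{Remark}
Success means that almost all cells are correct, which is the criterion of \cite{SGE18,SGE21}. The communities of all nodes have entropy $O(n)$, so they are valid side-information. So are $o(n)$ correctly matched seeds.
\end{Remark}

\subsection{Partitions and Partial Alignments}
For partitions of $[m]$, we write $\cP'\preceq\cP$ if $\cP'$ refines $\cP$. The partition into singletons is $\mathbf 0$, and the partition with one block is $\mathbf 1$. For $B\subseteq[m]$, let $X_e^B=(X_e^j)_{j\in B}$, and let $P(X_e^B)$ be its probability under the distribution assigned to $e$.

\begin{Definition}[\bf Information Density]
For a partition $\cP$ of $[m]$, let
\[
\imath_e(\cP)=\log\frac{P(X_e)}{\prod_{B\in\cP}P(X_e^B)}.
\]
Its mean and variance under $P_{ab}$ are denoted by $J_{ab}(\cP)$ and $V_{ab}(\cP)$.
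\end{Definition}

Note that $\imath_e(\mathbf 1)=0$, that $\E e^{-\imath_e(\cP)}\le1$, and that refining $\cP$ can only increase $J_{ab}(\cP)$.

\begin{Definition}[\bf Pattern and Fragments]
A pattern $S=(S_v)_{v\in[n]}$ assigns a partition of $[m]$ to every vertex. Its rank is $\rk(S)=\sum_v(m-|S_v|)$. For $B\in S_v$, the set of nodes $\{(j,\sigma_j(v)):j\in B\}$ is a fragment of $v$ with index set $B$. The unordered collection of all fragments, each marked with its community, is denoted by $\Sigma_S$.
\end{Definition}

Thus $\Sigma_S$ is a correct partial alignment. It does not say which fragments belong to the same vertex.

\begin{Definition}[\bf Ambiguity]
For a real number $\epsilon$, the ambiguity of a pattern is
\[
\Psi_\epsilon(S)=(1+\epsilon)\sum_{v}(|S_v|-1)\log n-\sum_{u<v}\imath_{uv}(S_u\wedge S_v).
\]
We write $\Psi=\Psi_0$. Let $S^{\epsilon}$ be a maximizer of $\Psi_\epsilon$, and let $\Phi_\epsilon=\E[\Psi_\epsilon(S^\epsilon)-\Psi_\epsilon(\mathbf 0,\dots,\mathbf 0)]$.
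\end{Definition}

The first term of $\Psi$ counts the ways to assemble the fragments into cells. The second measures the evidence available for doing so. The pattern $(\mathbf 1,\dots,\mathbf 1)$ shows that $\max_S\Psi_\epsilon(S)\ge0$.

\section{Equivocation of Permuted Graphs}\label{sec:eq}
In this section, we determine how much uncertainty about the alignment remains after the graphs are observed.

\begin{Theorem}\label{th:eq}
For every sequence of correlated collections of graphs,
\[
H(\pi|G)=\E\max_S\Psi(S)+o(n\log n).
\]
\end{Theorem}

\begin{Remark}
The lower bound is a Fano-type argument applied after revealing $\Sigma_S$. The upper bound says that the best such argument is tight, provided that the pattern may depend on the edge values. For two sparse Erd\H{o}s-R\'enyi graphs, the maximization is the subgraph problem identified by Du \cite{Du}.
\end{Remark}

The formula has a single-letter form when the information in a row of the adjacency matrices concentrates.

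\begin{Definition}[\bf Information Stability]
The model is information stable if $nV_{ab}(\cP)=o\big((nJ_{ab}(\cP)+\log n)^2\big)$ for all $a,b,\cP$.
\end{Definition}

By Lemma \ref{lem:basic}(i) and its proof, this holds for a given $(a,b,\cP)$ if $nJ_{ab}(\cP)/\log n\to\infty$, or if all positive probabilities of $P_{ab}$ are at least $n^{-o(1)}$. Let $N_{ab}=n_an_b$ for $a\ne b$, and $N_{aa}=\binom{n_a}2$.

\begin{Corollary}\label{cor:single}
If the model is information stable, then for every fixed $\epsilon$,
\[
\E\max_S\Psi_\epsilon(S)=\max_{\cP_1,\dots,\cP_c}\Big[(1+\epsilon)\sum_an_a(|\cP_a|-1)\log n-\sum_{a\le b}N_{ab}J_{ab}(\cP_a\wedge\cP_b)\Big]+o(n\log n).
\]
\end{Corollary}

\section{Matching Collections of Correlated Graphs}\label{sec:ach}
We give achievability results for both scenarios. None of them assumes information stability.

\subsection{Matching with Side-information}
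The fragments of any nearly optimal pattern can be recovered from a short hint.

\begin{Theorem}\label{th:side}
Let $\epsilon_n\to0$ and $S=S^{-\epsilon_n}$. There is side-information $U$ with $H(U)=o(n\log n)$ such that $(G,U)$ determines $\Sigma_S$. In particular, overlap at least $\rk(S)$ is achievable.
\end{Theorem}

\subsection{Matching without Side-information}
Consider the algorithm that draws $\hat\pi$ from the conditional distribution of $\pi$ given $G$. We call it posterior sampling. It is not given the community memberships.

\begin{Theorem}\label{th:full}
If $\E\max_S\Psi_\epsilon(S)=o(n\log n)$ for some fixed $\epsilon>0$, then posterior sampling is successful.
\end{Theorem}

\begin{Theorem}\label{th:partial}
If $\Phi_0=\Omega(n\log n)$, then posterior sampling is partially successful.
\end{Theorem}

\begin{Remark}
Theorem \ref{th:full} does not follow from Theorem \ref{th:eq} alone. A posterior supported on two distant alignments has negligible entropy and still prevents matching. The proof has to exclude such posteriors.
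\end{Remark}

\section{Converse Results}\label{sec:conv}
The three achievability results are tight up to an arbitrarily small change in the coefficient of $\log n$.

\begin{Theorem}\label{th:conv}
The following hold for every algorithm with side-information and every fixed $\epsilon>0$.
\\i) If the algorithm is successful, then $\E\max_S\Psi(S)=o(n\log n)$.
\\ii) $\E\ov(\hat\pi)\le\E\rk(S^{-\epsilon})+o(n)$.
\\iii) If $\Phi_{-\epsilon}=o(n\log n)$, then $\E\ov(\hat\pi)=o(n)$.
\end{Theorem}

Combining Theorems \ref{th:full} and \ref{th:conv} with Corollary \ref{cor:single} gives an explicit region.

\begin{Corollary}\label{cor:region}
For an information stable model, let
\[
\Gamma_n=\min_{(\cP_1,\dots,\cP_c)\neq(\mathbf 1,\dots,\mathbf 1)}\frac{\sum_{a\le b}N_{ab}J_{ab}(\cP_a\wedge\cP_b)}{\sum_an_a(|\cP_a|-1)\log n}.
\]
If $\liminf\Gamma_n>1$, successful matching is possible without side-information. If $\liminf\Gamma_n<1$, it is impossible even with side-information.
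\end{Corollary}

For $m=2$ there is one inequality for each nonempty set of communities, and the converse of \cite{SGE18} is the one for the set of all communities. For $c=1$ the threshold is
\[
\min_{\cP\ne\mathbf 1}\frac{J_{11}(\cP)}{|\cP|-1}=\frac{2\log n}{n}.
\]
The left side is the shared information \cite{Chan}, so this is the graph counterpart of the database threshold in \cite{WH}.

\begin{Example}
Let $c=1$ and $P_{11}(x)=2^{-m}(1+\rho(-1)^{x^1+\dots+x^m})$ on $\{0,1\}^m$, with $\rho\to0$. Any $m-1$ of the graphs are independent, and $J_{11}(\cP)\sim\rho^2/2$ for all $\cP\ne\mathbf 1$. The threshold is $n\rho^2=4(m-1)\log n$.
\end{Example}

\begin{Example}
Let $m=3$, $c=2$ and $n_1=n_2$. Inside the first community, $X^1=X^2$ and $X^3$ are independent fair bits. Inside the second, $X^1$ and $X^2=X^3$ are independent fair bits. Between the communities, use the distribution of the previous example. The threshold is $n\rho^2=8\log n$, and it is set by $\cP_1=\{\{1,2\},\{3\}\}$ and $\cP_2=\{\{1\},\{2,3\}\}$. Inequalities that use only one partition other than $\mathbf 1$ give half of this value.
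\end{Example}

\section{Conclusion}\label{sec:concl}
We have found the equivocation of the alignment for any fixed number of correlated graphs with community structure, and from it the thresholds for successful and partially successful matching. Neither threshold is moved by side-information of entropy $o(n\log n)$. Between the thresholds, Theorems \ref{th:side} and \ref{th:conv} give the optimal overlap when such side-information is allowed. We have not determined the optimal overlap without it. We also make no claim about computational efficiency or about behavior exactly at the thresholds.

\appendix

\subsection{Conventions and Basic Estimates}
It suffices to prove each asymptotic statement along every nonprincipal ultrafilter on the values of $n$. We fix one and take $\lim$, $o(\cdot)$ and $O(\cdot)$ along it, so that every real sequence has a limit in $[-\infty,\infty]$. Diagonalization is available as usual: if for each $i$ a property holds for all $n$ in a member of the ultrafilter, then it holds with some $i=i(n)\to\infty$.

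A \emph{replica} of $Y$ given $W$ is a fresh sample from the conditional law of $Y$ given $W$. We use two elementary facts repeatedly. First, $H(Y|W)\le\E[-\log q(Y|W)]$ for any conditional sub-probability $q$, and we call this encoding $Y$ with $q$. Second, if $\E e^{Z_z}\le1$ for each $z$ in a finite set $\mathcal Z$, then Jensen's inequality gives
\begin{equation}\label{eq:max}
\E\max_{z}Z_z^+\le\log(1+|\mathcal Z|).
\end{equation}

\begin{Lemma}\label{lem:basic}
Let $\zeta$ be a random variable with $e^{O(n)}$ possible values, jointly distributed with the model in any way.
\\i) Under $P_{ab}$, $\E\,\imath_e(\cP)^2=O(J_{ab}(\cP)\log n+1/n)$.
\\ii) If $(\tau,\sigma,\zeta)$ determines partitions $\cP'_e\preceq\cP_e$ for all $e$, then $\E\big(\sum_e[\imath_e(\cP_e)-\imath_e(\cP'_e)]\big)^+=O(n)$.
\\iii) If $(\tau,\sigma,\zeta)$ determines disjoint sets of pairs $E_0,E_1$ and sets $A_e\subseteq[m]$, then
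\[
H\big((X_e^{A_e})_{e\in E_1}\,\big|\,\tau,\sigma,\zeta,(X_e)_{e\in E_0}\big)\ge\E\sum_{e\in E_1}-\log P(X_e^{A_e})-O(n).
\]
\end{Lemma}
\begin{proof}
i) Write $\imath=\imath_e(\cP)$. We have $x^2\le(2+x^+)(x-1+e^{-x})$ for real $x$, and $\E[\imath-1+e^{-\imath}]\le J_{ab}(\cP)$. So the event $\imath\le K\log n$ contributes at most $(2+K\log n)J_{ab}(\cP)$. Since $\imath\le-m\log P(X_e)$, we have $\Pr(\imath>y)\le|\mathcal X|^me^{-y/m}$. The remaining contribution is thus at most $1/n$ for a large constant $K$.

ii) The sum equals
\[
\sum_{B\subseteq[m]}\ \sum_{e:\,B\in\cP_e}\log\frac{\prod_{B'\in\cP'_e,\,B'\subseteq B}P(X_e^{B'})}{P(X_e^B)}.
\]
If $\zeta$ is replaced by a constant, the exponential of each inner sum has mean at most one. Apply \eqref{eq:max} for each $B$.

iii) Let $\nu$ be the conditional probability mass function whose entropy is on the left. If $\zeta$ is replaced by a constant, then $\nu/\prod_{e\in E_1}P(X_e^{A_e})$ has mean at most one, by independence of the pairs. Apply \eqref{eq:max}.
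\end{proof}

\subsection{The Fragments Determined by the Graphs}
Theorem \ref{th:full} needs the upper bound of Theorem \ref{th:eq} for induced subgraphs chosen after seeing the data, so we work in that generality. Let $\cU\subseteq[n]$ be a random set, jointly distributed with the model in any way, that contains at least half of each community. Let $G_\cU$ consist of the nodes of the vertices in $\cU$, their communities, and the edge values among these nodes. Let $\pi_\cU$ be the set of cells of these vertices.

Until Proposition \ref{prop:upper}, patterns are random and indexed by $\cU$, and vertices outside $\cU$ have no fragments. We write $\Psi^\cU$ for $\Psi$ with both sums restricted to $\cU$. A variable $W$ is \emph{cheap} if $H(W|G_\cU)=o(n\log n)$.

The first lemma disposes of dependence that is much stronger than $\log n/n$. It uses the partition test of \cite{WH}.

\begin{Lemma}\label{lem:base}
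There are partitions $\cQ_1,\dots,\cQ_c$, not depending on $\cU$, such that $J_{ab}(\cQ_a\wedge\cQ_b)=O(\log n/n)$ for all $a,b$, and $\Sigma_{S^*}$ is cheap for the pattern $S^*_v=\cQ_{\tau(v)}$.
\end{Lemma}
\begin{proof}
By data processing, $J_{ab}(\cP\wedge\cP')\le J_{ab}(\cP)+mJ_{ab}(\cP')$. Hence there is a finest partition $\cQ_{ab}$ with $J_{ab}(\cQ_{ab})=O(\log n/n)$. Let $\cQ_a$ be the finest common coarsening of $\cQ_{a1},\dots,\cQ_{ac}$. Then $\cQ_{ab}\preceq\cQ_a\wedge\cQ_b$, which gives the first claim.

Fix $a,b$ and $B\in\cQ_{ab}$ with $|B|\ge2$. It remains to show that the alignment of the graphs in $B$ on the vertices of $\cU$ in community $a$ is cheap. Let $\cP$ range over the partitions of $B$ with at least two blocks. By minimality of $\cQ_{ab}$, the divergence between the law of $X^B$ under $P_{ab}$ and the product of its marginals over $\cP$ is $\omega(\log n/n)$. Choose $k=o(n)$ so that $k$ times each of these divergences is $\omega(\log n)$.

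Condition on $(\tau,\sigma)$ and fix a set $K$ of $k$ vertices of community $b$. A candidate consists of one node from each graph in $B$, all belonging to vertices of community $a$ outside $K$. Its edges to the cells of $K$ give $k$ vectors in $\mathcal X^B$. It passes if, for every $\cP$, their probability under the law of $X^B$ exceeds $n^{m+1}$ times their probability under the product law.

True candidates, whose nodes belong to one vertex, fail independently with probability $o(1)$. This follows from Chebyshev's inequality and Lemma \ref{lem:basic}(i) applied to $X^B$. A false candidate has the product law for some $\cP$, so it passes with probability at most $n^{-m-1}$. There are at most $n^m$ candidates, and candidates on disjoint vertex sets are independent.

Fix $\eta>0$. With probability $1-e^{-\omega(n)}$, fewer than $\eta n$ true candidates fail and there are no $\eta n$ vertex-disjoint false candidates that pass. By a union bound this holds for all $K$ at once, so we may take $K\subseteq\cU$. After removing at most $(m+1)\eta n$ exceptional vertices, the passing candidates are exactly the true ones. Describing the cells of $K$ and of the exceptional vertices costs $(O(\eta)+o(1))n\log n$, and $G_\cU$ determines the rest. Let $\eta\to0$.
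\end{proof}

Put $\imath^*_{uv}=\imath_{uv}(\cQ_{\tau(u)}\wedge\cQ_{\tau(v)})$. Given $\tau$, these variables are independent and satisfy
\begin{equation}\label{eq:mom}
\E\,\imath^*_{uv}=O(\log n/n),\qquad \E(\imath^*_{uv})^2=O(\log^2n/n).
\end{equation}

\begin{Lemma}\label{lem:maximal}
There is a pattern $S$ with $S^*_v\preceq S_v$ for all $v\in\cU$ such that $\Sigma=\Sigma_S$ is cheap and the following hold.
\\i) $\E\rk(S')\le\E\rk(S)+o(n)$ whenever $\Sigma_{S'}$ is cheap.
\\ii) Let $W$ be cheap and determine $\Sigma$, and let $\pi'$ be a replica of $\pi_\cU$ given $W$. The expected number of cells of $\pi'$ that contain two fragments of the same vertex is $o(n)$.
\end{Lemma}
\begin{proof}
Take the supremum of $\lim\E\rk(S')/n$ over all sequences of random patterns with $\Sigma_{S'}$ cheap. It is attained, by diagonalization. Replace a maximizer by its finest common coarsening with $S^*$. The fragments stay cheap and the rank does not decrease. This gives $S$ and proves i).

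For ii), the blocks of $\pi_\cU\wedge\pi'$ are the fragments of a pattern $S'$ that is coarser than $S$. This refinement is a function of $(\pi_\cU,z)$, where $z$ lists a partition of $[m]$ for each node of the first graph. In the same way it is a function of $(\pi',z')$. Therefore
\[
H(\pi_\cU\wedge\pi'|W)\le I(\pi_\cU,z;\pi',z'|W)\le H(z)+H(z')=O(n).
\]
So $\Sigma_{S'}$ is cheap. Each cell counted in ii) contributes at least one to $\rk(S')-\rk(S)$, and i) applies.
\end{proof}

\subsection{Splitting a Batch of Vertices}
Fix $S$ and $\Sigma$ from Lemma \ref{lem:maximal}, and let $\Xi=(\tau,\sigma,\cU,S)$. Renumber the vertices by an independent uniform permutation. This changes neither the law of the model nor $G_\cU$, $\pi_\cU$, $\Sigma$ and $\Psi^\cU(S)$. We may thus assume that the law of $(\Xi,X)$ is invariant under permutations of the vertices.

For a vertex set $V$, let $\cN(V)$ be the unordered set of its fragments, and let $\cN^B(V)$ consist of those with index set $B$. An \emph{entry} is a pair of distinct fragments whose index sets $B,B'$ intersect. They belong to distinct vertices $u,v$, and the value of the entry is $X_{uv}^{B\cap B'}$. This value and its probability $P(X_{uv}^{B\cap B'})$ can be read from $(G_\cU,\Sigma)$. We write $\cF\times\cF'$ for the set of entries between two sets of fragments.

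For a set $\cE$ of entries, let $X_\cE$ be their values, indexed by pairs of fragments. Let $\lambda(\cE)$ be the expected sum of $-\log P(\cdot)$ over these values. If $W$ determines $\Sigma$ and $\cE$, define
\[
\Delta(\cE|W)=\lambda(\cE)-H(X_\cE|W).
\]
This is the conditional divergence from the law under which the entries are independent. It has three properties.
\begin{itemize}
\item[(D1)] $\Delta\ge0$, and $\Delta(\cE\cup\cE'|W)=\Delta(\cE|W)+\Delta(\cE'|W,X_\cE)$ for disjoint $\cE,\cE'$.
\item[(D2)] $0\le\Delta(\cE|W,Y)-\Delta(\cE|W)\le H(Y|W)$. In particular, conditioning on a set $\cN(V)$ changes $\Delta$ by $O(n)$.
\item[(D3)] Suppose $\cE$ is determined by $\Xi$ and lies on a deterministic set $E$ of vertex pairs, and $W$ is a function of $\Xi$ and $(X_e)_{e\notin E}$. Then $\Delta(\cE|W)=O(n+|E|\log n/n)$. If each pair carries at most one entry of $\cE$, then $\Delta(\cE|W)=O(n)$.
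\end{itemize}
The first two are the chain rule. The last claim of (D3) is Lemma \ref{lem:basic}(iii) with $\zeta=(\cU,S)$. For the other claim, (D1) and (D2) allow us to take all entries on $E$ and $W=(\Xi,(X_e)_{e\notin E})$. Parts (iii) and (ii) of Lemma \ref{lem:basic} then give
\[
\Delta\le\E\sum_{\{u,v\}\in E,\ u,v\in\cU}\imath_{uv}(S_u\wedge S_v)+O(n)\le\sum_{e\in E}\E\,\imath_e^*+O(n),
\]
and \eqref{eq:mom} applies.

Now let $V_0,V_1$ be disjoint deterministic vertex sets with $N=|V_1|=\Theta(n)$. Let $\cF$ be $\cN(V_0)$ or one of the sets $\cN^B(V_0)$. A \emph{record} of $v\in V_1$ is a fragment of $v$ together with the values of its entries with $\cF$. The \emph{row} $R_v$ is the set of records of $v$. It is empty if $v\notin\cU$.

\begin{Lemma}\label{lem:split}
Let $W$ be a cheap function of $\Xi$ and of the $X_e$ with $e\notin V_0\times V_1$. Suppose that $W$ determines $\Sigma$ and $\cF$, and is unchanged when the vertices of $V_1$ are permuted. There is $k_0=o(n)$ with the following property. Let $W'$ consist of $W$ and the rows of the last $k_0$ vertices of $V_1$. For small fixed $\beta>0$, let $C$ be the first $k=\beta n+O(1)$ vertices of $V_1$. Then
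\[
\Delta(\cF\times\cN(C)|W,\cN(C))\le\sum_{B}\Delta(\cF\times\cN^B(C)|W',\cN(C))+(\beta\eta(\beta)+o(1))\,n\log n,
\]
where $\eta(\beta)\to0$ as $\beta\to0$.
\end{Lemma}
\begin{proof}
\emph{Step 1: the rows of $C$ are nearly independent.} This is the pinning argument of \cite{Mon,RT}. The rows are exchangeable given $W$. So the entropy $h_i$ of one row, given $W$ and $i$ other rows, is nonincreasing in $i$. Let $\lambda_1$ be the value of $\lambda$ for the entries of one row. Encoding the fragments and then the values gives $h_0\le\lambda_1+O(\log n)$. For $i_1=\lfloor N/2\rfloor$, the chain rule and (D3) give $(N-i_1)h_{i_1}\ge(N-i_1)\lambda_1-O(n\log n)$. Hence
\[
g(x)=\lim\frac{h_{\lfloor xn\rfloor}-h_{i_1}}{\log n}
\]
is bounded and nonincreasing for small $x>0$. By diagonalization, choose $k_0=o(n)$ with $(h_{k_0}-h_{i_1})/\log n\to g(0+)$. Then $W'$ is cheap. Write $R$ for one row of $C$ and $R_C$ for the list of all of them. We obtain
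\begin{equation}\label{eq:kappa}
\kappa:=kH(R|W')-H(R_C|W')\le k(h_{k_0}-h_{k_0+k})\le\big(g(0+)-g(2\beta)+o(1)\big)k\log n.
\end{equation}

\emph{Step 2: reduction to the grouping of records.} Let $\mu$ be the law of $R$ given $W'$. For a record $y$, put $\mu(y)=\Pr(y\in R|W')$. Let
\[
L(R)=\frac{\mu(R)}{\prod_{y\in R}\mu(y)},\qquad d(R)=|R|-1,
\]
with $L=1$ and $d=0$ for the empty row. Let $\mathcal O$ be the unordered set of all records of $C$, and $\mathcal O^B$ its part with index set $B$. Let $A$ be the grouping of $\mathcal O$ into rows.

A random set that contains each $y$ with probability $p_y$ has entropy at most $\sum_yp_y\log(e/p_y)$. Here $p_y=k\mu(y)$, so
\[
\sum_BH(\mathcal O^B|W')\le k\,\E\sum_{y\in R}\big(1-\log k-\log\mu(y)\big).
\]
The list $R_C$ is specified by $\mathcal O$, $A$ and the position of each nonempty row. Thus
\[
H(\mathcal O|W')\ge kH(R|W')-\kappa-H(A|\mathcal O,W')-k\Pr(R\ne\emptyset)\log k.
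\]
Subtracting gives
\begin{equation}\label{eq:sub}
\sum_BH(\mathcal O^B|W')-H(\mathcal O|W')\le\kappa+mk+\Upsilon,
\end{equation}
where $\Upsilon=H(A|\mathcal O,W')+k\,\E[\log L(R)-d(R)\log k]$.

\emph{Step 3: uniform integrability.} We claim that for every event $F$,
\begin{equation}\label{eq:ui}
\E[\log L(R);F]\le O(\log n)\sqrt{\Pr(F)}+O(1/\beta),
\end{equation}
with constants independent of $\beta$. Cut each $X_{uv}$ into \emph{atoms}, the subvectors indexed by the blocks of $\cQ_{\tau(u)}\wedge\cQ_{\tau(v)}$. The value of every entry is a union of atoms. For a record $y$, let $q(y)$ be the product of the probabilities of its atoms, divided by $mn$. Given $W'$ we have $\sum_yq(y)\le1$, so $\E\sum_{y\in R}q(y)/\mu(y)\le1$. Let $\bar q_v$ be the product of the probabilities of the atoms on $V_0\times\{v\}$ that do not occur in $R_v$. For a nonempty row,
\[
\log L(R_v)=\sum_{u\in V_0}\imath^*_{uv}+|R_v|\log(mn)+\sum_{y\in R_v}\log\frac{q(y)}{\mu(y)}+Z_v,\qquad
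Z_v=\log\frac{\mu(R_v)\,\bar q_v}{\prod_{u\in V_0}P(X_{uv})}.
\]
The first two terms have second moment $O(\log^2n)$, by \eqref{eq:mom}. The positive part of the third has mean at most one.

For the fourth, replace $(\cU,S)$ by a constant, and condition on $\tau$, $\sigma$ and the $X_e$ outside $V_0\times C$. This fixes $W'$ and hence $\mu$, which we define arbitrarily at values of $W'$ of probability zero. The variables $Z_v$, $v\in C$, are then independent with $\E e^{Z_v}\le1$. Apply \eqref{eq:max} over the values of $(\cU,S)$ and the subsets of $C$. This gives $\E\sum_{v\in C}Z_v^+=O(n)$. Exchangeability and the Cauchy-Schwarz inequality now give \eqref{eq:ui}.

\emph{Step 4: bounding $\Upsilon$.} Let $A'$ be a replica of $A$ given $(\mathcal O,W')$, and call its groups \emph{new rows}. Each row, true or new, has one \emph{leader}, the record whose index set contains $1$. Select each leader independently with probability $\gamma\in(0,1)$. Let $\mathcal J$ be the set of selected leaders and $A'_{\mathcal J}$ the set of their new rows. The chain rule over the leaders, in a fixed order, gives $H(A'_{\mathcal J}|\mathcal J,\mathcal O,W')\ge\gamma H(A|\mathcal O,W')$. Since $(A',\mathcal J)$ is independent of $R_C$ given $(\mathcal O,W')$,
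\begin{equation}\label{eq:low}
H(R_C,A'_{\mathcal J}|W')\ge kH(R|W')-\kappa+\gamma H(A|\mathcal O,W').
\end{equation}

Call a selected new row \emph{good} if its records lie in distinct true rows and no other selected new row meets those true rows. Encode $(R_C,A'_{\mathcal J})$ in four stages.
\begin{enumerate}
\item For each vertex of $C$, state whether its leader is selected. If it is, state the index sets in its new row and whether that row is good. This costs $O(k)$.
\item For each record of a selected new row other than the leader, name its vertex at cost $\log k$.
\item Encode each good row $f$ with $\mu$. For each $y\in f$, encode the true row containing $y$ with the conditional law $\mu(\cdot)/\mu(y)$.
\item Encode every remaining true row with $\mu$.
\end{enumerate}
Each true row is encoded exactly once. The first two stages then determine all selected new rows. Since $(A',W')$ has the law of $(A,W')$,
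\begin{equation}\label{eq:up}
H(R_C,A'_{\mathcal J}|W')\le O(k)+\gamma k\,\E\, d(R)\log k+kH(R|W')-\E\sum_{f\text{ good}}\log L(f).
\end{equation}

Pad $A'$ with empty rows to size $k$, and pick one of its rows $f$ uniformly. Then $(f,W')$ has the law of $(R,W')$. The variable $(\mathcal O,W')$ is cheap, and $A$ is a function of $(\pi_\cU,\mathcal O)$. So by Lemma \ref{lem:maximal}(ii), $f$ has two records in one true row with probability $o(1)$. At most $m^2$ other new rows meet the true rows that $f$ meets. Hence the event that $f$ would fail to be good, if selected, has probability at most $m^2\gamma+o(1)$. The selection of $f$ itself is an independent coin toss. By \eqref{eq:ui},
\[
\E\sum_{f\text{ good}}\log L(f)\ge\gamma k\big(\E\log L(R)-(O(\sqrt\gamma)+o(1))\log n\big).
\]
Comparing \eqref{eq:low} with \eqref{eq:up} and dividing by $\gamma$ gives
\begin{equation}\label{eq:ups}
\Upsilon\le\kappa/\gamma+(O(\sqrt\gamma)+o(1))k\log n.
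\end{equation}

Finally, $\mathcal O$ is equivalent to $\cN(C)$ together with the values of $\cF\times\cN(C)$, and similarly for $\mathcal O^B$. Also $\lambda$ is additive over $B$. By (D2), the difference between the $\Delta$ terms in the statement is at most the left side of \eqref{eq:sub} plus $O(n)$. By \eqref{eq:kappa} and \eqref{eq:ups}, we may take
\[
\eta(\beta)=\inf_{0<\gamma<1}\big[(1+1/\gamma)(g(0+)-g(2\beta))+O(\sqrt\gamma)\big],
\]
which tends to zero with $\beta$.
\end{proof}

\subsection{Proof of Theorem \ref{th:eq}}
\begin{Proposition}\label{prop:upper}
The pattern of Lemma \ref{lem:maximal} satisfies $H(\pi_\cU|G_\cU)\le\E\Psi^\cU(S)+o(n\log n)$.
\end{Proposition}
\begin{proof}
We add the vertices in small batches, in the spirit of the cavity method \cite{ASS}, and apply Lemma \ref{lem:split} once for each endpoint of an edge. Let $I_t=\{1,\dots,\lfloor tn\rfloor\}$ and $\cE_t=\cN(I_t)\times\cN(I_t)$. Define
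\[
\varphi(t)=\lim\frac{\Delta(\cE_t|\Sigma,\cN(I_t))}{n\log n},\qquad 0\le t\le1.
\]
We show that $\varphi(1)=0$. Fix $0<t<1$, and let $C=I_{t+\beta}\setminus I_t$ and $W=(\Sigma,\cN(I_t),X_{\cE_t})$. By (D1)--(D3), $\varphi$ is Lipschitz and
\begin{equation}\label{eq:inc}
\varphi(t+\beta)-\varphi(t)\le\lim\frac{\Delta(\cN(I_t)\times\cN(C)|W,\cN(C))}{n\log n}+O(\beta^2).
\end{equation}
The last term accounts for the pairs inside $C$. Apply Lemma \ref{lem:split} with $V_0=I_t$, $V_1=[n]\setminus I_t$ and $\cF=\cN(I_t)$. It bounds the limit in \eqref{eq:inc} by $\sum_B\varphi_B(t)+\beta\eta(\beta)$, where
\[
\varphi_B(s)=\lim\frac{\Delta(\cN^B(C)\times\cN(I_s)|W',\cN(C),\cN(I_s))}{n\log n},\qquad0\le s\le t.
\]

Keep $t$, $\beta$ and $B$ fixed. Again by (D1)--(D3), $\varphi_B$ is Lipschitz, and $\varphi_B(0)=0$. For $s<t$, apply Lemma \ref{lem:split} with $V_0=C$, $V_1=I_t\setminus I_s$, $\cF=\cN^B(C)$ and the conditioning variable
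\[
\big(W',\ \cN(C),\ \cN(I_s),\ X_{\cN^B(C)\times\cN(I_s)}\big).
\]
This variable is cheap, and is a function of $\Xi$ and the $X_e$ outside $C\times V_1$. It is unchanged by permutations of $V_1$, because entries are indexed by fragments and not by vertices. So the hypotheses hold.

For the batch $C'=I_{s+\beta'}\setminus I_s$, each resulting set $\cN^B(C)\times\cN^{B'}(C')$ has at most one entry per vertex pair. The conditioning involves no $X_e$ on $C\times C'$ except through $\Xi$. By (D3), each of these terms is $O(n)$. Thus $\varphi_B(s+\beta')-\varphi_B(s)\le o(\beta')$ as $\beta'\to0$. A Lipschitz function with this property is nonincreasing, so $\varphi_B(t)=0$. Then \eqref{eq:inc} shows that $\varphi$ has the same property, and $\varphi(1)=0$. That is, $\Delta(\cE_1|\Sigma)=o(n\log n)$.

To finish, write
\begin{equation}\label{eq:chain}
H(\pi_\cU|G_\cU,\Sigma)=H(\pi_\cU|\Sigma)+H(G_\cU|\pi_\cU,\Sigma)-H(G_\cU|\Sigma).
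\end{equation}
The first term is at most $\E\sum_{v\in\cU}(|S_v|-1)\log n+O(n)$, since each fragment that meets the first graph can name its partners. The second is at most $\E\sum_{e\subseteq\cU}-\log P(X_e)$. Also $H(G_\cU|\Sigma)=\lambda(\cE_1)-o(n\log n)$. The total is at most $\E\Psi^\cU(S)+o(n\log n)$. Since $\Sigma$ is cheap, the proposition follows.
\end{proof}

Take $\cU=[n]$. The communities of the nodes have entropy $O(n)$, so Proposition \ref{prop:upper} gives the upper bound in Theorem \ref{th:eq}.

For the lower bound, let $S'$ be any random pattern. We have
\[
H(\pi|\Sigma_{S'})\ge H(\pi)-H(\Sigma_{S'})\ge(m-1)\log n!-\E\rk(S')\log n-O(n).
\]
Next, $H(G|\pi,\Sigma_{S'})\ge H(X|\tau,\sigma,S')\ge H(X|\tau)-O(n)$. Encoding the entries separately gives
\[
H(G|\Sigma_{S'})\le H(X|\tau)+\E\sum_{u<v}\imath_{uv}(S'_u\wedge S'_v).
\]
The chain rule, as in \eqref{eq:chain}, yields
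\begin{equation}\label{eq:lower}
H(\pi|G)\ge H(\pi|G,\Sigma_{S'})\ge\E\Psi(S')-O(n).
\end{equation}
Taking $S'=S^0$ completes the proof. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:single}}
The lower bound follows by taking $S_v=\cP_{\tau(v)}$. For the upper bound, fix $\theta>0$, put $t=\theta/\log n$, and let
\begin{equation}\label{eq:renyi}
J^\theta_{ab}(\cP)=-t^{-1}\log\E_{P_{ab}}e^{-t\,\imath_e(\cP)}.
\end{equation}
This is nonnegative once $t\le1$. Let $Y$ be a sum of $n$ independent copies of $\imath_e(\cP)$. By stability, $Y/\log n$ converges in probability to $y=\lim nJ_{ab}(\cP)/\log n\in[0,\infty]$. Since $\E e^{-2tY}\le1$, the variables $e^{-tY}$ are uniformly integrable, and so $nJ^\theta_{ab}(\cP)/\log n\to y$. For any constant $K$ it follows that $J^\theta_{ab}\ge\bar J_{ab}-o(\log n/n)$, where $\bar J_{ab}=\min\{J_{ab},K\log n/n\}$.

Conditionally on $\tau$, we have $\E\max_S\Psi_\epsilon(S)\le t^{-1}\log\sum_S\E e^{t\Psi_\epsilon(S)}$. Therefore
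\[
\E\max_S\Psi_\epsilon(S)\le\max_S\Big[(1+\epsilon)\sum_v(|S_v|-1)\log n-\sum_{u<v}\bar J_{\tau(u)\tau(v)}(S_u\wedge S_v)\Big]+(O(1/\theta)+o(1))n\log n.
\]
We symmetrize as in \cite{MS}. Suppose community $a$ uses two partitions $\cP$ and $\cP'$. Vary the number of its vertices that use $\cP$, keeping the total for the two fixed. The bracket is quadratic in this number, with leading coefficient
\[
\bar J_{aa}(\cP\wedge\cP')-\tfrac12\bar J_{aa}(\cP)-\tfrac12\bar J_{aa}(\cP')\ge0.
\]
So one of the two partitions can be eliminated without loss. Hence some maximizer is constant on each community. For large $K$, such a pattern has negative value whenever the truncation is active, so the truncation may be dropped. Let $\theta\to\infty$. \hfill$\square$

\subsection{Proofs of Theorems \ref{th:side} and \ref{th:conv}}
For Theorem \ref{th:side}, the pattern $S=S^{-\epsilon_n}$ satisfies $\Psi(S)\ge\max\Psi-m|\epsilon_n|n\log n$. Since $H(\Sigma_S|\pi)=O(n)$, Theorem \ref{th:eq} and \eqref{eq:lower} give
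\[
H(\Sigma_S|G)\le H(\pi|G)-H(\pi|G,\Sigma_S)+O(n)=o(n\log n).
\]
List the values of $\Sigma_S$ in decreasing order of probability given $G$, and let $U$ be the position of the actual value. Then $\E\log U\le H(\Sigma_S|G)$. Encoding $U$ with probabilities proportional to $u^{-2}$ gives $H(U)\le2\E\log U+1=o(n\log n)$. Any alignment that keeps the fragments intact has overlap at least $\rk(S)$.

We turn to Theorem \ref{th:conv}. If an algorithm is successful, then $\pi$ can be described from $\hat\pi$ by listing $o(n)$ cells on average. So $H(\pi|G)\le H(U)+H(\pi|\hat\pi)=o(n\log n)$, and i) follows from \eqref{eq:lower}.

For ii) and iii), we may fix the private randomness of the algorithm. Let $S$ be the pattern of Lemma \ref{lem:maximal} for $\cU=[n]$. The refinement $\hat\pi\wedge\pi$ is determined by $(G,U)$ and a variable with $e^{O(n)}$ values, so it is cheap. Lemma \ref{lem:maximal}(i) gives $\E\ov(\hat\pi)\le\E\rk(S)+o(n)$. By Proposition \ref{prop:upper} and \eqref{eq:lower}, $\E\Psi(S)\ge\E\Psi(S')-o(n\log n)$ for every random pattern $S'$. Also $\Psi_{-\epsilon}-\Psi$ equals $\epsilon\rk(\cdot)\log n$ up to an additive constant. Hence
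\[
\epsilon\,\E[\rk(S)-\rk(S')]\log n\le\E[\Psi_{-\epsilon}(S)-\Psi_{-\epsilon}(S')]+o(n\log n).
\]
Taking $S'=S^{-\epsilon}$ proves ii). Taking $S'=(\mathbf 0,\dots,\mathbf 0)$ proves iii). \hfill$\square$

\subsection{Proof of Theorem \ref{th:full}}
\emph{Step 1: almost every vertex has surplus information.} We show that there is $\delta_0>0$ with the following property. For any random disjoint vertex sets $\cA,\mathcal V$ with $|\mathcal V|\ge(1-\delta_0)n$, and any random partitions $\cP_v$,
\begin{equation}\label{eq:local}
\E\Big(\sum_{v\in\cA}\Big[(1+\tfrac\epsilon2)(|\cP_v|-1)\log n-\sum_{u\in\mathcal V}\imath_{uv}(\cP_v)\Big]\Big)^+=o(n\log n).
\end{equation}
Fix $\cP\ne\mathbf 1$, and let $r=|\cP|-1$ and $Y_v=\sum_{u\ne v}\imath_{uv}(\cP)$. Let $F=\{v:Y_v<(1+\epsilon)r\log n\}$. The pattern equal to $\cP$ on $F$ and to $\mathbf 1$ elsewhere has
\[
\Psi_\epsilon=\sum_v\big((1+\epsilon)r\log n-Y_v\big)^++\sum_{e\subseteq F}\imath_e(\cP).
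\]
By the hypothesis and Lemma \ref{lem:basic}(ii), the first sum has mean $o(n\log n)$. So for a vertex of any given community, $Y_v/\log n\ge(1+\epsilon)r-o(1)$ in probability. With $t$ as in \eqref{eq:renyi}, uniform integrability of $e^{-tY_v}$ gives
\[
\sum_bn_bJ^\theta_{ab}(\cP)\ge((1+\epsilon)r-o(1))\log n
\]
for every $a$ and every fixed $\theta$. Choose $\delta_0$ so that $(1-\delta_0n/n_b)(1+\epsilon)\ge1+2\epsilon/3$ for all $b$. For deterministic $\cA$, $\mathcal V$ and $(\cP_v)$, the sum $Z$ in \eqref{eq:local} then satisfies $\E e^{tZ}\le1$. By \eqref{eq:max}, the left side of \eqref{eq:local} is $O(n\log n/\theta)$. Let $\theta\to\infty$.

\emph{Step 2: a few vertices may be deleted.} We show that there is $\delta_1\in(0,\delta_0/2]$ such that every random $\cU$ with $|\cU|\ge(1-\delta_1)n$ satisfies
\begin{equation}\label{eq:robust}
H(\pi_\cU|G_\cU)=o(n\log n).
\end{equation}
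By the choice of $\delta_0$, such a set contains half of each community. Take $S$ from Proposition \ref{prop:upper}, and let $\cA=\{v\in\cU:S_v\ne\mathbf 1\}$. On the event $|\cA|\le\delta_0n/2$, apply \eqref{eq:local} with $\mathcal V=\cU\setminus\cA$, and apply Lemma \ref{lem:basic}(ii) to the pairs inside $\cA$. This event contributes at most $o(n\log n)$ to $\E\Psi^\cU(S)$.

On the complementary event, extend $S$ by $\mathbf 1$ outside $\cU$. Then
\[
\Psi^\cU(S)\le\max\Psi_\epsilon-\tfrac12\epsilon\delta_0n\log n+\sum_{u\notin\cU,\ v\in\cU}\imath_{uv}(S_v).
\]
Use Lemma \ref{lem:basic}(ii) to replace $\imath_{uv}(S_v)$ by $\imath^*_{uv}$, and again to add the pairs outside $\cU$. Up to a nonnegative error of mean $O(n)$, the last sum is at most
\[
Z^*=\max_{|T|\le\delta_1n}\ \sum_{u\in T}\sum_{v\ne u}\imath^*_{uv}.
\]
By \eqref{eq:mom} and the Cauchy-Schwarz inequality, $\E Z^*=O(\sqrt{\delta_1}\,n\log n)$. The law of $Z^*$ given $\tau$ does not depend on $\tau$, and $Z^*$ is $2$-Lipschitz in each $\imath^*_e$. The Efron-Stein inequality gives $\operatorname{Var}Z^*=O(n\log^2n)$. Choose $\delta_1$ so that $\E Z^*\le\frac12\epsilon\delta_0n\log n$. Then this event also contributes at most $o(n\log n)$, which proves \eqref{eq:robust}.

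\emph{Step 3: two posterior samples agree.} Let $(\tau',\sigma')$ be a replica of $(\tau,\sigma)$ given $G$. Let $X'$, $\imath'$ and $\pi'$ be the corresponding edge vectors, densities and alignment. The primed objects have the law of the model, and $\pi'$ is the output of posterior sampling. Suppose that for some $\eta>0$, with probability at least $\eta$, at least $\eta n$ cells of $\pi'$ are not cells of $\pi$.

Put $\delta=\min\{\eta,\delta_1\}/m^2$. On that event, greedily choose $\lfloor\delta n\rfloor$ such cells so that no two meet the same cell of $\pi$. Otherwise choose none. Let $\cA'$ be the set of their primed vertices. The cells of $\pi$ cut the cell of each $f\in\cA'$ into \emph{pieces}, whose index sets form a partition $\cP_f\ne\mathbf 1$. Let $\cU$ be the set of unprimed vertices whose cells contain no piece. Every other unprimed vertex holds exactly one piece. Let $\cU'$ be the set of primed vertices all of whose nodes belong to vertices of $\cU$. Both $\cU$ and $\cU'$ miss at most $\delta_1n$ vertices, and $\cU'\cap\cA'=\emptyset$.

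Let $W$ consist of $G_\cU$, the primed and unprimed communities of all nodes, the set of nodes of $\cU'$, and the unordered set of pieces. Let $W^*=(W,\pi_\cU,\pi'_{\cU'})$. Applying \eqref{eq:robust} to both models gives
\begin{equation}\label{eq:wstar}
H(W^*|W)=o(n\log n).
\end{equation}
Let $M$ be the edge values between the pieces and the nodes of $\cU'$. Let $M^B$ be the part of $M$ at pieces with index set $B$. We estimate the entropy of $M$ in both models.

In the unprimed model, $M$ consists of subvectors $X_e^{A_e}$ on pairs between $\cU$ and its complement. The variable $W$ is a function of $\tau$, $\sigma$, the $X_e$ inside $\cU$, and a variable $\zeta$ with $e^{O(n)}$ values. Here $\zeta$ lists $\cU$, the nodes of $\cU'$, the primed communities, and the index set of the piece of each vertex outside $\cU$. Write $\prod_eP(X_e^{A_e})=\prod_Bp_B(M^B)$, where each $p_B$ is a probability mass function determined by $W^*$. Lemma \ref{lem:basic}(iii) gives
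\begin{equation}\label{eq:m1}
H(M|W)\ge\sum_B\E[-\log p_B(M^B)]-O(n)\ge\sum_BH(M^B|W^*)-O(n).
\end{equation}

In the primed model, $M$ consists of the vectors $X'_{fg}$ with $f\in\cA'$ and $g\in\cU'$. The variable $W$ is a function of $\tau'$, $\sigma'$, the $X'_e$ on pairs avoiding $\cA'$, and a variable with $e^{O(n)}$ values. The latter lists $\cA'$, $(\cP_f)$, the nodes of $\cU$ and the unprimed communities. With probabilities now computed from $\tau'$, Lemma \ref{lem:basic}(iii) applied to each $B$ gives
\begin{equation}\label{eq:m2}
\sum_BH(M^B|W)\ge\E\sum_{f,g}\sum_{B\in\cP_f}-\log P(X'^{B}_{fg})-O(n).
\end{equation}
On the other hand, we can group the pieces into the chosen cells and then encode the vectors $X'_{fg}$. Thus
\begin{equation}\label{eq:m3}
H(M|W^*)\le\E\sum_f(|\cP_f|-1)\log n+\E\sum_{f,g}-\log P(X'_{fg})+O(n).
\end{equation}

By \eqref{eq:wstar}, exchanging $W$ and $W^*$ changes these entropies by $o(n\log n)$. Combining \eqref{eq:m1}--\eqref{eq:m3},
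\[
\E\sum_{f\in\cA'}\Big[\sum_{g\in\cU'}\imath'_{fg}(\cP_f)-(|\cP_f|-1)\log n\Big]\le o(n\log n).
\]
Adding \eqref{eq:local} for the primed model gives $\E|\cA'|=o(n)$. This contradicts $\E|\cA'|\ge\eta\lfloor\delta n\rfloor$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:partial}}
The idea is that the edges at a node can be predicted from the other graphs only as long as its partners are present.

We have $H(G^j)=H(X^j|\tau)+O(n)$ and $H(G)=H(X|\tau)+H(\pi)-H(\pi|G)+O(n)$. By Theorem \ref{th:eq},
\[
\sum_jH(G^j)-H(G)=\Phi_0+o(n\log n).
\]
Let $\Lambda=\log n+n\max_{a,b}J_{ab}(\mathbf 0)$. The hypothesis and the bound $\Phi_0\ge-\E\Psi(\mathbf 0,\dots,\mathbf 0)$ give $\Phi_0=\Omega(n\Lambda)$. The left side above is at most $\sum_jI(G^j;G^{-j})$, where $G^{-j}$ denotes the other graphs. After renumbering the graphs, $I(G^1;G^{-1})\ge4\alpha n\Lambda$ for a constant $\alpha>0$.

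Let $T$ contain each node of $G^{-1}$ independently with probability $\delta$. Let $K_T$ consist of $T$ and the graphs $G^{-1}$ with the nodes of $T$ deleted. Then $I(G^1;G^{-1})-I(G^1;K_T)$ is the mutual information between $G^1$ and the deleted values, given $K_T$. Bound the entropy of these values above by encoding them separately given the communities. Bound it below by conditioning on $\tau$, $\sigma$ and all other values. The difference is at most $O(n)$ plus $J_{ab}(\mathbf 0)$ for each affected vertex pair, which totals $O(n+\delta n\Lambda)$. Fix $\delta$ so small that $I(G^1;K_T)\ge2\alpha n\Lambda$.

For a node $x\in[n]$ of $G^1$, let $R_x=(G^1_{xy})_{y<x}$. Let $N_x$ be the other $m-1$ nodes in its true cell. Define
\[
\ell_x(T)=\log\frac{\Pr(R_x|R_{<x},K_T)}{\Pr(R_x|R_{<x})},\qquad Z_x=\log\frac{\Pr(R_x|\tau,\sigma)}{\Pr(R_x|R_{<x})}.
\]
The function $\ell_x(\cdot)$ is determined by $G$. From now on let $x$ be uniformly random. The chain rule gives $\E\ell_x(T)\ge2\alpha\Lambda$. It also gives $\E Z_x=I(G^1;\tau,\sigma)/n=O(1)$. Since $\E e^{-Z_x}\le1$, it follows that $\E Z_x^+=O(1)$.

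Let $Y_x$ be the sum of $\imath_e(\{\{1\},\{2,\dots,m\}\})$ over the pairs in $R_x$. Then $\E Y_x^2=O(\Lambda^2)$ by Lemma \ref{lem:basic}(i), and
\[
\E e^{\ell_x(T)-Z_x-Y_x}=\E\frac{\Pr(R_x|R_{<x},K_T)}{\Pr(R_x|\tau,\sigma,G^{-1})}\le1.
\]
By the Cauchy-Schwarz inequality, $2\alpha\Lambda\le\alpha\Lambda+O(\Lambda)\Pr(\ell_x(T)>\alpha\Lambda)^{1/2}+O(1)$. Hence $\Pr(\ell_x(T)>\alpha\Lambda)=\Omega(1)$. In contrast, $R_x$ is independent of $(R_{<x},K_{T\cup N_x})$ given $(x,\tau,\sigma)$. So $\E e^{\ell_x(T\cup N_x)-Z_x}\le1$, and $\Pr(\ell_x(T\cup N_x)>\alpha\Lambda)=o(1)$.

Let $g(T)$ be the indicator of $\ell_x(T)>\alpha\Lambda$. Let $\hat g(A)$ be its coefficients in the orthonormal Fourier basis of the $\delta$-biased product measure \cite{OD}, oriented so that membership in $T$ has positive sign. Then $\sum_A\hat g(A)^2\le1$, and
\[
\E_Tg(T\cup N_x)-\E_Tg(T)=\sum_{\emptyset\ne A\subseteq N_x}\hat g(A)\Big(\frac{1-\delta}{\delta}\Big)^{|A|/2}.
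\]
The mean of the left side is negative and bounded away from zero. So $\E\sum_{\emptyset\ne A\subseteq N_x}\hat g(A)^2=\Omega(1)$.

Using only $G$, draw a set $A$ with probability $\hat g(A)^2$ and output one of its elements. The output lies in $N_x$ with probability $\Omega(1)$. By Jensen's inequality, $\E\sum_y\Pr(y\in N_x|G,x)^2=\Omega(1)$. This is the expected number of other nodes that share a cell with $x$ in both $\pi$ and a posterior sample $\hat\pi$. Summing over $x$ gives $\E\ov(\hat\pi)=\Omega(n)$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Gan} L. Ganassali, ``Sharp threshold for alignment of graph databases with Gaussian weights,'' in \emph{Proc. Mathematical and Scientific Machine Learning}, 2022.
\bibitem{WXY} Y. Wu, J. Xu, and S. H. Yu, ``Settling the sharp reconstruction thresholds of random graph matching,'' \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{CKMP} D. Cullina, N. Kiyavash, P. Mittal, and H. V. Poor, ``Partial recovery of Erd\H{o}s-R\'enyi graph alignment via $k$-core alignment,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 2019.
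\bibitem{DD} J. Ding and H. Du, ``Matching recovery threshold for correlated random graphs,'' \emph{Ann. Statist.}, 2023.
\bibitem{Du} H. Du, ``Optimal recovery of correlated Erd\H{o}s-R\'enyi graphs,'' arXiv:2502.12077, 2025.
\bibitem{SGE18} F. Shirani, S. Garg, and E. Erkip, ``Matching graphs with community structure: A concentration of measure approach,'' arXiv:1810.13347, 2018.
\bibitem{SGE21} F. Shirani, S. Garg, and E. Erkip, ``A concentration of measure approach to correlated graph matching,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2021.
\bibitem{AH24} T. Ameen and B. Hajek, ``Aligning multiple inhomogeneous random graphs: Fundamental limits of exact recovery,'' arXiv:2405.12293, 2024.
\bibitem{RZ} M. Z. R\'acz and J. Zhang, ``Harnessing multiple correlated networks for exact community recovery,'' arXiv:2412.02796, 2024.
\bibitem{VM} L. Vassaux and L. Massouli\'e, ``The feasibility of multi-graph alignment: A Bayesian approach,'' arXiv:2502.17142, 2025.
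\bibitem{AH26} T. Ameen and B. Hajek, ``Converse bounds for multiple graph alignment and correlation detection based on last matching,'' arXiv:2608.14450, 2026.
\bibitem{WH} R. Wang and J. Hu, ``Shared information governs multi-view planted matching,'' arXiv:2611.32892, 2026.
\bibitem{Chan} C. Chan, A. Al-Bashabsheh, J. B. Ebrahimi, T. Kaced, and T. Liu, ``Multivariate mutual information inspired by secret-key agreement,'' \emph{Proc. IEEE}, 2015.
\bibitem{Mon} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, 2008.
\bibitem{RT} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. ACM-SIAM SODA}, 2012.
\bibitem{ASS} M. Aizenman, R. Sims, and S. L. Starr, ``Extended variational principle for the Sherrington-Kirkpatrick spin-glass model,'' \emph{Phys. Rev. B}, 2003.
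\bibitem{MS} T. S. Motzkin and E. G. Straus, ``Maxima for graphs and a new proof of a theorem of Tur\'an,'' \emph{Canad. J. Math.}, 1965.
\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\end{thebibliography}
\end{document}
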